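\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newtheorem{exam}[theo]{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Wb}{\overline{\mathrm{W}}}
\newcommand{\Wl}{\mathrm{W}_{\mathrm{loc}}}
\newcommand{\KL}{d_{\mathrm{KL}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mse}{mse}

\title{On the Stability of Large Bayesian Inverse Problems\\ with Markov Random Field Priors}
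\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General perturbation bounds for posterior measures involve the inverse evidence, which grows exponentially with the number of pixels of an image. We ask whether the posterior is nevertheless stable uniformly in the size of the problem. For Markov random field priors on a $d$-dimensional grid, local forward maps and independent noise, we prove that this holds if and only if $d\le2$. Priors are compared in the Wasserstein distance per site, and posteriors through the local marginals of the noise-free signal, on average over sites and data. No mixing, convexity, translation invariance or absolute continuity is assumed. For finitely many signal values, the optimal modulus of continuity in the plane lies between $(\log\frac1\delta)^{-2}$ and $(\log\frac1\delta)^{-1/4}$ up to constants. On the line there is a H\"older bound. For Gaussian noise the stability is also uniform in the small noise limit. Outside an exponentially unlikely set of data, it extends to perturbations of the log-likelihood that are chosen after the data have been seen. The proof compares two expansions of the information density and shows that their difference has bounded electrostatic energy per site.
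\end{abstract}

\noindent\textbf{Mathematics Subject Classification:} 60G60, 62F15, 62G35, 62M40, 65N21

\section{Introduction}

The Bayesian solution of an inverse problem is the posterior measure, obtained by reweighting a prior with the likelihood of the data \cite{Stuart,Latz}. Neither ingredient is known exactly, so one needs to know how errors in them affect the posterior. Sprungk \cite{Sprungk} proved a local Lipschitz dependence on both. He emphasized the Wasserstein distance, because priors on large spaces tend to be mutually singular. His constants contain negative powers of the evidence $Z$, and he concluded that the sensitivity of Bayesian inference grows with the amount and the accuracy of the data. Later Wasserstein bounds \cite{GHHH,HH} allow more general likelihoods but keep a factor of this kind, and the lower bounds of \cite{CL} show that it cannot be dropped for general perturbations.

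Consider now an image with $n$ pixels, each observed with noise. Then $Z$ is typically exponentially small in $n$. The errors made in practice, such as a slightly wrong hyperparameter or an approximate forward map, are small at each pixel but present everywhere. The bounds above say nothing about such errors. Bounds uniform in $n$ are known under weak dependence or convexity conditions \cite{Georgii,CLT}. These conditions fail for the strongly coupled, non-convex Markov random fields that are used to model edges and regions \cite{Geman}. Such fields have phase transitions, at which an arbitrarily small change of a parameter changes the whole image.

In this paper we show that no such condition is needed in the plane. All finite range Markov random field priors with finitely many states or with bounded interactions share a modulus of continuity that does not depend on $n$. For Gaussian noise it can also be chosen uniformly in the small noise limit. Hence neither more nor more accurate data destroy the stability of local posterior statements. For finitely many signal values, we show that the best modulus is logarithmic in the plane, by upper and lower bounds that differ only in the power of the logarithm. In dimension three and higher there is no such modulus, at any given noise level.

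The positive results rest on the following idea. The information that the data carry about the unknown can be attributed either to the sites at which it is observed or to the sites that it is about. The difference is a random charge distribution. The Markov property bounds the charge of every region by its perimeter, and this bounds its electrostatic energy per site. On the other hand, if distant boundary values influence the posterior at a site, then the noise at this site creates a net charge around it. In the plane the energy of a net charge diverges logarithmically, so the influence must be small.

Section~\ref{sec:setting} contains the setting and a summary of the results. In Section~\ref{sec:boundary} we bound the influence of boundary values. Section~\ref{sec:stability} derives the stability theorems and Section~\ref{sec:lower} the lower bounds. Earlier work and the origin of the tools are discussed in Section~\ref{sec:lit}. The Appendix contains the construction in three dimensions.

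\section{Setting and Main Results}\label{sec:setting}

Let $V=\{1,\dots,N\}^d$ and $n=N^d$. We fix a range $R\ge1$ and a number $K\ge1$, and write $\mc N(v)=\{u\in V\colon|u-v|_\infty\le R\}$.

\paragraph{Noise.} Let $(\mc U,d_{\mc U})$ be a compact metric space of signal values with diameter at most one. The value $a\in\mc U$ is observed through a probability density $w_a$ w.r.t.\ a $\sigma$-finite measure $\dd y$ on a Polish space. We assume that $w_a(y)$ is positive and continuous in $a$, and that
\begin{itemize}
\item[(N1)] $\int w_a^2/w_{a'}\,\dd y\le1+\kappa\, d_{\mc U}(a,a')$ for some $\kappa<\infty$ and all $a,a'\in\mc U$;
\item[(N2)] the map $\rho\mapsto w_\rho\coloneqq\int w_a\,\rho(\dd a)$ from $\mc P(\mc U)$ to $L^1(\dd y)$ is injective.
\end{itemize}
In particular, $\KL(w_a\|w_{a'})\le\kappa\, d_{\mc U}(a,a')$. Examples are Gaussian noise of any variance with $\mc U\subseteq[0,1]$, Poisson noise with intensities in a compact subset of $(0,\infty)$, and bit flips with probability in $(0,\frac12)$.

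\paragraph{Prior and forward map.} Let $S$ be a Polish space. We consider priors on $S^V$ of the form
\begin{equation}\label{eq:prior}
\mu(\dd x)\ \propto\ \prod_{v\in V}\psi_v(x_{\mc N(v)})\ \prod_{v\in V}\lambda_v(\dd x_v),
\end{equation}
with $\lambda_v\in\mc P(S)$ and measurable $\psi_v$ taking values in $[0,1]$. We require
\[
\text{(P1)}\quad|S|\le K\qquad\qquad\text{or}\qquad\qquad\text{(P2)}\quad\psi_v\ge1/K\ \text{ for all }v.
\]
Thus hard constraints are allowed if $S$ is finite. The forward map $G\colon S^V\to\mc U^V$ is measurable, and $G_v(x)$ depends only on $x_{\mc N(v)}$. We call such a pair $(\mu,G)$ a \emph{model}. It defines a joint law $P$ of $(X,Y)$: we draw $X\sim\mu$, set $U=G(X)$, and draw $Y_v\sim w_{U_v}$ independently. The posterior is
\[
\mu^y(\dd x)=\frac1Z\,\e^{-\Phi(x,y)}\mu(\dd x),\qquad\Phi(x,y)=-\sum_{v\in V}\log w_{G_v(x)}(y_v).
\]
Throughout, $C$ and $c$ are positive constants that depend only on $d$, $R$, $K$ and the noise.

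\begin{exam}
Condition (P1) covers Ising and Potts priors at all temperatures with arbitrary couplings, and autoregressive image models with bounded context and finitely many grey values. Condition (P2) covers total variation and non-convex edge-preserving priors on $[0,1]^V$. With $\psi_v\equiv1$ it also covers bounded local functions of independent variables, such as level sets of Gaussian moving averages, or convolutional generative networks with bounded receptive field and bounded output. Missing data correspond to constant $G_v$.
\end{exam}

For $\zeta,\zeta'\in\mc P(\mc U^V)$ with one-site marginals $\zeta_v,\zeta'_v$ we use
\[
\Wb(\zeta,\zeta')\coloneqq\inf_{U\sim\zeta,\ U'\sim\zeta'}\ \frac1n\sum_{v}\E\, d_{\mc U}(U_v,U'_v),\qquad
\Wl(\zeta,\zeta')\coloneqq\frac1n\sum_v\W_1(\zeta_v,\zeta'_v).
\]
The first is the $1$-Wasserstein distance per site. The second controls the sitewise expectations of Lipschitz functions, in particular means and variances. The optimal modulus of continuity of Bayes' rule is
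\[
\Omega_d(\delta)\coloneqq\sup\Big\{\E\,\Wl\big(G_*\mu^Y,\widetilde G_*\widetilde\mu^Y\big)\ \colon\ \Wb\big(G_*\mu,\widetilde G_*\widetilde\mu\big)\le\delta\Big\}.
\]
Here $Y$ is generated by $(\mu,G)$, and the supremum runs over all $N$ and all pairs of models.

\paragraph{Main Results.}
\begin{enumerate}
\item For $d\le2$ we have $\Omega_d(\delta)\to0$ as $\delta\to0$. The true signal need not follow either model (Theorem~\ref{thm:prior}). For Gaussian noise of level $\sigma$ the convergence is uniform in $\sigma\in(0,1]$ (Corollary~\ref{cor:noise}).
\item The same bound holds for local perturbations of the log-likelihood of size $\delta$ per site, outside a set of data of probability at most $\e^{-\delta n}$. The perturbation may depend arbitrarily on the data (Theorem~\ref{thm:lik}).
\item No H\"older bound holds for $d=2$, and stability fails for $d\ge3$ (Theorem~\ref{thm:lower}).
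\end{enumerate}
Table~\ref{tab} lists the rates.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
&$d=1$&$d=2$&$d\ge3$\\\midrule
Upper bound&$C\delta^{1/8}$&$C(\log\frac1\delta)^{-1/4}$&$1$\\
Lower bound&---&$c\,(\log\frac1\delta)^{-2}$&$c$\\
\bottomrule
\end{tabular}
\caption{\label{tab}Bounds on $\Omega_d(\delta)$ for small $\delta$ and $2\le|\mc U|<\infty$. The lower bounds require $K$ to exceed an absolute constant.}
\end{table}

\begin{rem}[Scope]
The results concern the posterior of $G(X)$. In denoising and segmentation this is the unknown itself. If $G$ is linear and its singular values are bounded below, the stability of the posterior mean passes to $X$. Joint laws on patches are treated in Remark~\ref{rem:patch}. We do not treat unbounded signals or nonlocal forward maps, and we do not determine the exact power of the logarithm.
\end{rem}

\section{The Influence of Boundary Values}\label{sec:boundary}

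Fix a model and a box $B\subseteq V$. Let
\[
B^\circ\coloneqq\{v\in B\colon\mc N(v)\subseteq B\},\qquad\tau\coloneqq X_{V\setminus B^\circ}.
\]
The set $B^\circ$ is again a box. For $v\notin B$, neither $\psi_v$ nor $G_v$ depends on $x_{B^\circ}$. We call a law of $(X,Y_B)$ \emph{compatible} if the law of $\tau$ is absolutely continuous w.r.t.\ its law under $P$, and the conditional law of $(X_{B^\circ},Y_B)$ given $\tau$ is the same as under $P$. The freedom in the law of $\tau$ will let us handle data that do not come from the model. We write $I(\cdot\,;\cdot\,|\,\cdot)$ for conditional mutual information.

\begin{theo}\label{thm:boundary}
Let the side lengths of $B$ lie between $L$ and $2L$, where $L\ge2$. Then every compatible law satisfies
\[
\frac1{|B|}\sum_{u\in B}I(\tau;Y_u\,|\,Y_{B\setminus u})\ \le\
\begin{cases}C L^{-1/3},&d=1,\\ C(\log L)^{-1/2},&d=2.\end{cases}
\]
\end{theo}

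In this section all expectations refer to a fixed compatible law, and $p(\cdot\,|\,\cdot)$ denotes conditional densities w.r.t.\ products of the measures $\lambda_v$ and $\dd y$. We fix $a_0\in\mc U$ and put $w_0=w_{a_0}$. For $D\subseteq B$ and a $\sigma$-algebra $\mc T\subseteq\sigma(X)$, let
\[
W_D\coloneqq\prod_{v\in D}w_{U_v}(Y_v),\qquad\Lambda(\mc T,D)\coloneqq\log\frac{p(Y_D\,|\,\mc T)}{W_D}.
\]
The numerator is a mixture of products of densities $w_a$. Hence (N1) and the convexity of $t\mapsto1/t$ give
\begin{equation}\label{eq:Lambda}
\E\,\e^{\Lambda(\mc T,D)}=1,\qquad\E\,\e^{-\Lambda(\mc T,D)}\le(1+\kappa)^{|D|}.
\end{equation}
In particular, $\Lambda(\mc T,D)$ is square integrable.

Order the sites of $B$ arbitrarily. Let $B_{<v}$ and $B_{\le v}$ be the initial segments, let $\mc X_{<v}=\sigma(\tau,X_{B_{<v}})$ and $\mc X_{\le v}=\sigma(\tau,X_{B_{\le v}})$, and let $\emptyset$ stand for the trivial $\sigma$-algebra. Define
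\[
\alpha_v\coloneqq\Lambda(\emptyset,B_{<v})-\Lambda(\emptyset,B_{\le v}),\qquad
\beta_v\coloneqq\Lambda(\mc X_{\le v},B)-\Lambda(\mc X_{<v},B),\qquad\Delta_v\coloneqq\alpha_v-\beta_v.
\]
Thus $\alpha_v$ is the information observed at $v$, and $\beta_v$ is the information about $X_v$. We write $\Delta(D)=\sum_{v\in D}\Delta_v$. Since $\Lambda(\sigma(X),B)=0$, the sums telescope to
\begin{equation}\label{eq:total}
\Delta(B)=\Lambda(\sigma(\tau),B)-\Lambda(\emptyset,B).
\end{equation}
Let $\partial D$ be the set of edges of $\bbZ^d$ with exactly one endpoint in $D$.

\begin{lem}\label{lem:cut}
For every $D\subseteq B^\circ$ we have $\E\exp(\pm\Delta(D)/4)\le\exp(C|\partial D|)$.
\end{lem}

\begin{proof}
Let $M$ be the set of sites $v$ such that $\mc N(v)$ meets both $D$ and $V\setminus D$. Then $M\subseteq B$. Also $|M|\le C|\partial D|$, because each such $\mc N(v)$ contains an edge of $\partial D$. The density $p(x_D\,|\,X_{V\setminus D})$ is the same as under $\mu$, and depends on $X_{V\setminus D}$ only through the factors $\psi_v$, $v\in M$. Therefore there is a deterministic probability density $q_D$ with
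\begin{equation}\label{eq:dom}
p(x_D\,|\,X_{V\setminus D})\le\e^{C|\partial D|}q_D(x_D).
\end{equation}
Indeed, under (P1) there are at most $K^{C|M|}$ such conditional densities and we take their average. Under (P2) any two of them differ by a factor of at most $K^{2|M|}$ and we take one of them.

We use two elementary facts. Let $(\xi_v)$ be a finite sequence with a joint conditional density given a $\sigma$-algebra $\mc G$, and let $\pi_D=\prod_{v\in D}p(\xi_v\,|\,\mc G,\xi_{<v})$. Then
\begin{equation}\label{eq:two}
\E\,\frac{q(\xi_D)}{\pi_D}\le1,\qquad\E\,\frac{\pi_D}{p(\xi_D\,|\,\mc H)}\le1.
\end{equation}
Here $q$ is any $\mc G$-measurable probability density, and $\mc H\supseteq\sigma(\mc G,\xi_{D^c})$ is any $\sigma$-algebra for which the last conditional density exists. To see this, integrate the variables in decreasing order. This shows that $\pi_D$ is a probability density in $\xi_D$ for fixed $\xi_{D^c}$, and likewise that $q(\xi_D)\pi_{D^c}$ is a probability density in $\xi$. So both expressions in \eqref{eq:two} are a probability density divided by the true density.

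Now put
\[
a\coloneqq\prod_{v\in D}p(Y_v\,|\,Y_{B_{<v}}),\qquad b\coloneqq\prod_{v\in D}p(X_v\,|\,\mc X_{<v}),\qquad b'\coloneqq\prod_{v\in D}p(X_v\,|\,\mc X_{<v},Y_B).
\]
By Bayes' formula, $\e^{\Delta(D)}=W_D\,b/(ab')$. Consider the probability density
\[
q(x_D,y_D)\coloneqq q_D(x_D)\prod_{v\in D\setminus M}w_{G_v(x)}(y_v)\prod_{v\in D\cap M}w_0(y_v),
\]
which is well defined because $\mc N(v)\subseteq D$ for $v\in D\setminus M$. Factorize it as $q(y_D)q(x_D|y_D)$. Then
\[
\e^{\Delta(D)}=\frac{q(Y_D)}{a}\cdot\frac{q(X_D|Y_D)}{b'}\cdot\frac{b}{p(X_D\,|\,X_{V\setminus D})}\cdot\frac{p(X_D\,|\,X_{V\setminus D})\,W_D}{q(X_D,Y_D)}.
\]
The first three factors have expectation at most one by \eqref{eq:two}. The last has expectation at most $\e^{C|\partial D|}(1+\kappa)^{|M|}$ by \eqref{eq:dom} and (N1). H\"older's inequality gives the claim for the plus sign.

For the minus sign let $\mc H=\sigma(X_{V\setminus D},Y_{B\setminus D})$. Since $p(X_D,Y_D\,|\,\mc H)=p(X_D\,|\,\mc H)W_D$, we have
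\[
\e^{-\Delta(D)}=\frac{a}{p(Y_D\,|\,\mc H)}\cdot\frac{b'}{p(X_D\,|\,\mc H,Y_D)}\cdot\frac{q_D(X_D)}{b}\cdot\frac{p(X_D\,|\,\mc H)}{q_D(X_D)}.
\]
Again \eqref{eq:two} applies to the first three factors. For $v\notin D\cup M$ the signal $U_v$ is a function of $X_{V\setminus D}$. Hence Bayes' formula gives
\[
p(X_D\,|\,\mc H)=p(X_D\,|\,X_{V\setminus D})\exp\big(-\Lambda(\sigma(X_{V\setminus D}),M\setminus D)\big).
\]
We conclude by \eqref{eq:Lambda}, \eqref{eq:dom} and H\"older's inequality.
\end{proof}

The next lemma is the energy bound. It holds for all test functions simultaneously, so they may depend on the noise. We write $\|\nabla f\|^2$ for the sum of $(f(u)-f(v))^2$ over the edges of $\bbZ^d$.

\begin{lem}\label{lem:energy}
Let $d\le2$. There is a random variable $\Xi$ with $\E\,\Xi^2\le C|B|$ such that
\[
\Big|\sum_vf(v)\Delta_v\Big|\le\Xi\,\|\nabla f\|\qquad\text{for all }f\colon\bbZ^d\to\bbR\text{ supported in }B^\circ.
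\]
\end{lem}

\begin{proof}
For $d=1$, the sum equals $\sum_{i\in B^\circ}(f(i)-f(i+1))\,\Delta(B^\circ\cap(-\infty,i])$. By Lemma~\ref{lem:cut} each of these charges has second moment at most $C$, and we apply the Cauchy--Schwarz inequality.

Let $d=2$. Let $\gamma$ run over the simple cycles of the dual lattice whose interior $D_\gamma$ lies in $B^\circ$. The length of $\gamma$ is $|\gamma|=|\partial D_\gamma|$. Put $\Xi_\gamma=(|\Delta(D_\gamma)|-C_1|\gamma|)_+$. If $C_1$ is large, Lemma~\ref{lem:cut} gives $\E\,\Xi_\gamma^2\le C8^{-|\gamma|}$. There are at most $C|B|4^k$ cycles of length $k$, so $\E\sum_\gamma\Xi_\gamma^2\le C|B|$.

Rotating $\nabla f$ by a right angle gives a circulation on the dual lattice. Decompose it into simple cycles that follow its direction on every edge. Their interiors lie in $B^\circ$, because $B^\circ$ is a box. This yields $f=\sum_\gamma m_\gamma\mathbf 1_{D_\gamma}$, where for every edge $uv$ the sum of $|m_\gamma|$ over the cycles crossing it equals $|f(u)-f(v)|$. Consequently,
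\[
\sum_\gamma|m_\gamma||\gamma|\le C|B|^{1/2}\|\nabla f\|,\qquad\sum_\gamma m_\gamma^2\le\|\nabla f\|^2.
\]
Since $|\sum_vf(v)\Delta_v|\le\sum_\gamma|m_\gamma|(C_1|\gamma|+\Xi_\gamma)$, we may take $\Xi=C|B|^{1/2}+(\sum_\gamma\Xi_\gamma^2)^{1/2}$.
\end{proof}

We now correlate the charges with the noise variables
\[
s_u\coloneqq\frac{w_0(Y_u)}{w_{U_u}(Y_u)}-1,\qquad u\in B.
\]
Given $X$, they are independent and centered, with variance at most $\kappa$.

\begin{lem}\label{lem:response}
If $u\in B$ and $k\colon B\to[0,1]$ satisfies $k(u)=1$, then
\[
I(\tau;Y_u\,|\,Y_{B\setminus u})\le-\E\Big[s_u\sum_{v\in B}k(v)\Delta_v\Big].
\]
\end{lem}

\begin{proof}
Put $m(\mc T,D)=\E[s_u\Lambda(\mc T,D)]$. This vanishes if $u\notin D$. If $u\in D$, let $q=\E[w_{U_u}\,|\,\mc T,Y_{D\setminus u}]$ be the conditional density of $Y_u$. Then $\Lambda(\mc T,D)=\Lambda(\mc T,D\setminus u)+\log(q/w_{U_u})(Y_u)$. With $J(q)\coloneqq\KL(q\|w_0)+\KL(w_0\|q)=\int(q-w_0)\log(q/w_0)\,\dd y$ we obtain
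\[
m(\mc T,D)=\E\int(w_0-w_{U_u})\Big(\log\frac{w_0}{w_{U_u}}+\log\frac q{w_0}\Big)\dd y=\E J(w_{U_u})-\E J(q).
\]
All integrals converge absolutely by (N1). Both summands of $J$ are convex. By Jensen's inequality, $m(\mc T,D)$ therefore does not increase when $\mc T$ or $D\ni u$ is enlarged. It follows that $\E[s_u\alpha_v]\ge0$ for $v\ne u$ and $\E[s_u\beta_v]\le0$ for all $v$. Hence
\begin{equation}\label{eq:sign}
\E[s_u\Delta_v]\ge0\qquad\text{for all }v\ne u.
\end{equation}
Let $q^1$ and $q^0$ be the conditional densities of $Y_u$ given $(\tau,Y_{B\setminus u})$ and given $Y_{B\setminus u}$. By \eqref{eq:sign} and \eqref{eq:total},
\[
-\E\Big[s_u\sum_vk(v)\Delta_v\Big]\ge-\E[s_u\Delta(B)]=\E J(q^1)-\E J(q^0)\ge\E\,\KL(q^1\|w_0)-\E\,\KL(q^0\|w_0).
\]
As $q^0=\E[q^1\,|\,Y_{B\setminus u}]$, the right-hand side equals $\E\,\KL(q^1\|q^0)=I(\tau;Y_u\,|\,Y_{B\setminus u})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
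Let $\ell=L^{2/3}$ and define on $\bbZ^d$
\[
k(z)\coloneqq\Big(1-\frac{|z|}{\ell}\Big)_+\quad\text{if }d=1,\qquad k(z)\coloneqq\Big(1-\frac{\log(1+|z|_\infty)}{\log(1+\ell)}\Big)_+\quad\text{if }d=2.
\]
Then $\|\nabla k\|^2\le C/\ell$ for $d=1$, and $\|\nabla k\|^2\le C/\log L$ for $d=2$. Let $B'$ consist of the sites at distance more than $\ell+R$ from $\bbZ^d\setminus B$. The random function $f=-\sum_{u\in B'}s_u\,k(\cdot-u)$ is supported in $B^\circ$. Since the $s_u$ are orthogonal, $\E\|\nabla f\|^2\le\kappa|B|\,\|\nabla k\|^2$. Lemmas~\ref{lem:response} and~\ref{lem:energy} give
\[
\sum_{u\in B'}I(\tau;Y_u\,|\,Y_{B\setminus u})\le\E\sum_vf(v)\Delta_v\le\big(\E\,\Xi^2\big)^{1/2}\big(\E\|\nabla f\|^2\big)^{1/2}\le C|B|\,\|\nabla k\|.
\]
At most $C|B|L^{-1/3}$ sites lie outside $B'$. Each contributes at most $\kappa$, by the convexity of $\KL$.
\end{proof}

\section{Stability in Dimension One and Two}\label{sec:stability}

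We first consider a single site. For $\rho\in\mc P(\mc U)$ let $\rho^y(\dd a)=w_a(y)\rho(\dd a)/w_\rho(y)$. We recall that any two laws $Q,Q'$ of a pair $(\xi,\eta)$ satisfy
\begin{equation}\label{eq:condTV}
\E_Q\,\TV\big(Q(\xi\in\cdot\,|\,\eta),Q'(\xi\in\cdot\,|\,\eta)\big)\le2\TV(Q,Q').
\end{equation}
This follows by comparing both with the law that combines the $\eta$-marginal of $Q$ with the conditional law of $Q'$.

\begin{lem}\label{lem:single}
There is a concave nondecreasing function $\vartheta$ on $[0,\infty)$, depending only on the noise, with $\vartheta(t)\ge t$ and $\vartheta(0+)=0$, such that
\[
\int\W_1(\rho^y,\widetilde\rho^y)\,w_\rho(y)\,\dd y\le\vartheta\big(\|w_\rho-w_{\widetilde\rho}\|_{L^1}\big)\qquad\text{for all }\rho,\widetilde\rho\in\mc P(\mc U).
\]
If $\mc U$ is finite, one can take $\vartheta(t)=Ct$.
\end{lem}

\begin{proof}
If $\rho_j\to\rho$ weakly, then $\rho_j^y\to\rho^y$ and $w_{\rho_j}(y)\to w_\rho(y)$ for every $y$. By Scheff\'e's lemma, $w_{\rho_j}\to w_\rho$ in $L^1$. So the integral and the $L^1$-distance are continuous on the compact space $\mc P(\mc U)^2$. By (N2) the first vanishes wherever the second does. The supremum of the integral over pairs at $L^1$-distance at most $t$ is therefore a bounded function that tends to zero with $t$. Take its least concave majorant and add $t$. For finite $\mc U$, the integral is at most $2\TV(\rho,\widetilde\rho)$ by \eqref{eq:condTV}, and this is at most $C\|w_\rho-w_{\widetilde\rho}\|_{L^1}$ by (N2).
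\end{proof}

For the rest of this section let $d\le2$ and $\delta\in(0,\frac12]$, and put
\[
\varepsilon_1(\delta)\coloneqq\delta^{1/8},\qquad\varepsilon_2(\delta)\coloneqq\big(\log\tfrac1\delta\big)^{-1/4},\qquad L\coloneqq\lceil\delta^{-3/(4d)}\rceil.
\]
If $N\ge L$, we partition $V$ into boxes with side lengths between $L$ and $2L$. Otherwise we use the single box $V$. In that case $\tau$ is trivial, and so is the conclusion of Theorem~\ref{thm:boundary}. Every box has at most $r\coloneqq(2L)^d\le C\delta^{-3/4}$ sites. For a site $v$ in the box $B$, let
\[
\Pi_v(x,y)\coloneqq P\big(U_v\in\cdot\ \big|\ X_{V\setminus B^\circ}=x_{V\setminus B^\circ},\,Y=y\big).
\]
This depends on $y$ only through $y_B$. The marginal of $G_*\mu^y$ at $v$ is $\int\Pi_v(x,y)\,\mu^y(\dd x)$. The corresponding objects of a second model carry a tilde.

\begin{propo}\label{prop:transfer}
Let $C_0=\max(\kappa,3)$. Let $X,\widetilde X,Y$ be random variables such that the laws $Q$ of $(X,Y)$ and $\widetilde Q$ of $(\widetilde X,Y)$ satisfy $\KL(Q\|P)\le C_0\delta n$ and $\KL(\widetilde Q\|\widetilde P)\le C_0\delta n$. Then
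\[
\frac1n\sum_v\E\,\W_1\big(\Pi_v(X,Y),\widetilde\Pi_v(\widetilde X,Y)\big)\le C\vartheta(\varepsilon_d(\delta)).
\]
\end{propo}

\begin{proof}
Let $T$ be the restriction of $X$ to the complement of $\bigcup_BB^\circ$. Under $P$, the pairs $(X_{B^\circ},Y_B)$ are independent given $T$. Moreover, for $v\in B$ the measure $\Pi_v$ is a function of $(T,Y_B)$.

Let $P_B$ be the compatible law on $B$ under which $\tau$ has the same distribution as under $Q$. Let $t_B$ be the total variation distance between the laws of $(T,Y_B)$ under $Q$ and under $P_B$. We use Pinsker's inequality, the superadditivity of relative entropy w.r.t.\ a product measure, and the chain rule to get
\[
2\sum_Bt_B^2\le\sum_B\E_Q\,\KL\big(Q(Y_B\in\cdot\,|\,T)\,\big\|\,P(Y_B\in\cdot\,|\,T)\big)\le\KL(Q\|P)\le C_0\delta n.
\]
Since $\sum_B|B|^2\le rn$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:tB}
\frac1n\sum_B|B|\,t_B\le\sqrt{C_0r\delta}\le C\delta^{1/8}.
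\end{equation}
Define $\widetilde P_B$ and $\widetilde t_B$ in the same way.

Fix $v\in B$ and let
\[
\rho\coloneqq P_B(U_v\in\cdot\,|\,\tau,Y_{B\setminus v}),\qquad\nu\coloneqq P_B(U_v\in\cdot\,|\,Y_{B\setminus v}),\qquad\widetilde\nu\coloneqq\widetilde P_B(\widetilde U_v\in\cdot\,|\,Y_{B\setminus v}).
\]
As $w_a>0$, Bayes' formula defines these for all values of the data. The densities $w_\rho,w_\nu,w_{\widetilde\nu}$ are the corresponding conditional densities of $Y_v$, and $\Pi_v=\rho^{Y_v}$. Let $I_v$ be $I(\tau;Y_v\,|\,Y_{B\setminus v})$ under $P_B$. By Lemma~\ref{lem:single} and the inequalities of Jensen and Pinsker,
\[
\E_{P_B}\W_1(\Pi_v,\nu^{Y_v})\le\vartheta\big(\sqrt{2I_v}\big).
\]
The same holds for the second model. The laws of $Y_B$ under $P_B$ and $\widetilde P_B$ are at total variation distance at most $t_B+\widetilde t_B$, because $Q$ and $\widetilde Q$ have the same $Y$-marginal. By Lemma~\ref{lem:single} and \eqref{eq:condTV},
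\[
\E_{P_B}\W_1(\nu^{Y_v},\widetilde\nu^{Y_v})\le\vartheta(4t_B+4\widetilde t_B).
\]
All these Wasserstein distances are at most one. Passing from $P_B,\widetilde P_B$ to $Q,\widetilde Q$, we obtain
\[
\E\,\W_1(\Pi_v,\widetilde\Pi_v)\le\vartheta\big(\sqrt{2I_v}\big)+\vartheta\Big(\sqrt{2\widetilde I_v}\Big)+\vartheta(4t_B+4\widetilde t_B)+2t_B+\widetilde t_B.
\]
Average over $v$, and use the concavity of $\vartheta$, Theorem~\ref{thm:boundary} and \eqref{eq:tB}.
\end{proof}

We can now prove stability w.r.t.\ the prior and the forward map.

\begin{theo}\label{thm:prior}
Let $d\le2$, let $(\mu,G)$ and $(\widetilde\mu,\widetilde G)$ be models, and let $\zeta\in\mc P(\mc U^V)$ be any measure with
\[
\Wb(\zeta,G_*\mu)\le\delta,\qquad\Wb(\zeta,\widetilde G_*\widetilde\mu)\le\delta.
\]
If $Y$ is the noisy observation of a signal with law $\zeta$, then
\[
\E\,\Wl\big(G_*\mu^Y,\widetilde G_*\widetilde\mu^Y\big)\le C\vartheta(\varepsilon_d(\delta)).
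\]
In particular, $\Omega_d(\delta)\le C\vartheta(\varepsilon_d(\delta))$.
\end{theo}

\begin{proof}
Given $Y$, draw $X\sim\mu^Y$ and $\widetilde X\sim\widetilde\mu^Y$. Then $\KL(Q\|P)$ equals the relative entropy of the $Y$-marginals. Take an optimal coupling $(U^\dagger,U)$ of $\zeta$ and $G_*\mu$. By joint convexity, this relative entropy is at most $\sum_v\E\,\KL(w_{U^\dagger_v}\|w_{U_v})\le\kappa\delta n$. The same holds for the second model. The two posterior marginals at $v$ are the conditional means of $\Pi_v(X,Y)$ and $\widetilde\Pi_v(\widetilde X,Y)$ given $Y$. The claim follows from the convexity of $\W_1$ and Proposition~\ref{prop:transfer}.
\end{proof}

\begin{cor}\label{cor:noise}
Let $\mc U=[0,1]$ and $w_a=N(a,\sigma^2)$. In Theorem~\ref{thm:prior}, the bound can be replaced by a function $\omega(\delta)$ with $\omega(0+)=0$ that depends only on $R$ and $K$ and is valid for all $\sigma\in(0,1]$.
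\end{cor}

\begin{proof}
Fix $\sigma_0\in(0,1)$. If $\sigma\ge\sigma_0$, multiply signals and data by $\sigma_0/\sigma\in[\sigma_0,1]$. Theorem~\ref{thm:prior} at noise level $\sigma_0$ then gives a bound that tends to zero with $\delta$, uniformly in such $\sigma$.

If $\sigma<\sigma_0$, take $X,\widetilde X$ as in the last proof, where now $\KL(Q\|P)\le\delta n/(2\sigma^2)$. The variational formula for relative entropy gives
\[
\E_Q\frac{|Y-G(X)|^2}{4\sigma^2}\le\KL(Q\|P)+\log\E_P\exp\frac{|Y-G(X)|^2}{4\sigma^2}\le\frac{\delta n}{2\sigma^2}+\frac n2\log2.
\]
The same holds for $\widetilde G(\widetilde X)$. So the expected distance of the posteriors is at most $2\sqrt{2\delta+2\sigma_0^2}$. Let $\delta\to0$ and then $\sigma_0\to0$.
\end{proof}

Next we perturb the log-likelihood. Here the bound holds for individual data.

\begin{theo}\label{thm:lik}
Let $d\le2$ and let $Y$ be generated by the model $(\mu,G)$. Let
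\[
\Psi(x,y)=\sum_vh_v(x_{\mc N(v)},y),\qquad|h_v(\cdot,y)|\le c_v(y),\qquad\sum_vc_v(y)\le\delta n,
\]
with measurable $h_v$ and $c_v$. Let $\mu^{y,\Psi}$ be the posterior for $\Phi+\Psi$. Then
\[
\E\big[\Wl(G_*\mu^Y,G_*\mu^{Y,\Psi})\,\big|\,Y\in A\big]\le C\vartheta(\varepsilon_d(\delta))\qquad\text{whenever }P(Y\in A)\ge\e^{-\delta n}.
\]
In particular, $\Wl(G_*\mu^y,G_*\mu^{y,\Psi})\le C\vartheta(\varepsilon_d(\delta))$ for all $y$ outside a set of probability at most $\e^{-\delta n}$.
\end{theo}

\begin{proof}
Condition $Y$ on $A$, and draw $X\sim\mu^Y$ and $\widetilde X\sim\mu^{Y,\Psi}$. The laws of $(X,Y)$ and $(\widetilde X,Y)$ have densities at most $\e^{3\delta n}$ w.r.t.\ $P$. Proposition~\ref{prop:transfer}, with both models equal to $(\mu,G)$, bounds the average of $\E\,\W_1(\Pi_v(X,Y),\Pi_v(\widetilde X,Y))$.

Let $\Pi_v^\Psi$ be defined like $\Pi_v$, but from $\mu^{y,\Psi}$. Only the terms $h_u$ with $u\in B$ depend on $x_{B^\circ}$. So the perturbed conditional law of $X_{B^\circ}$ has density at least $\exp(-2\sum_{u\in B}c_u(y))$ w.r.t.\ the unperturbed one. Hence $\W_1(\Pi_v,\Pi_v^\Psi)\le2\sum_{u\in B}c_u(y)$ for $v\in B$. The average of this bound over $v$ is at most $2r\delta\le C\delta^{1/4}$. The first claim follows from the convexity of $\W_1$. For the second, let $A$ be the set of data for which the bound fails.
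\end{proof}

\begin{rem}[Hyperparameters and data]
Theorem~\ref{thm:lik} covers a change of each $\log\psi_v$ by at most $\delta$. This includes hyperparameters estimated from the same data, even at a phase transition of the prior. In the setting of Corollary~\ref{cor:noise}, replacing $y$ by $\widetilde y$ corresponds to $h_v=G_v(x)(y_v-\widetilde y_v)/\sigma^2$. So the theorem also gives well-posedness, uniformly in $n$, under adversarial changes of the data with $\frac1n\sum_v|y_v-\widetilde y_v|\le\sigma^2\delta$.
\end{rem}

\begin{rem}[Patches]\label{rem:patch}
Theorems~\ref{thm:prior} and~\ref{thm:lik} extend to the joint laws of the signal on patches of a fixed side length $k$, with $C$ and $\vartheta$ depending on $k$. Tile $V$ by such patches and attach all observations of a patch to one of its sites. Fill all unused components with the constant signal $a_0$. This gives a model with range $R+k$, signal space $\mc U^{k^d}$ with the maximum metric, and the same posterior. The product noise satisfies (N1) with a larger $\kappa$. It satisfies (N2) because injectivity extends to signed measures and can be applied in one coordinate at a time.
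\end{rem}

\section{Limits of Stability}\label{sec:lower}

\begin{theo}\label{thm:lower}
There is an absolute constant $K_0$ with the following property. If $K\ge K_0$ and $|\mc U|\ge2$, then for all sufficiently small $\delta>0$
\[
\Omega_2(\delta)\ge c\,\big(\log\tfrac1\delta\big)^{-2},\qquad\Omega_d(\delta)\ge c\quad\text{for }d\ge3.
\]
In the examples the forward map is not perturbed, and the two priors can be coupled so that they always differ at no more than $\delta n$ sites.
\end{theo}

The examples are linear codes for which a few additional parity checks make decoding possible. Fix $a_0\ne a_1$ in $\mc U$. Let $\xi$ be uniform on $\bbF_2^m$, and let $Y_i$ be the noisy observation of $a_{\xi_i}$. For a random element $O$ write
\[
\mse(O)\coloneqq\frac1m\sum_{i=1}^m\E\Var(\xi_i\,|\,O),\qquad c_0\coloneqq\mse(Y).
\]
The number $c_0$ does not depend on $m$, and it is positive because $w_a>0$. We call a pair $(F,T)$ of linear functions of $\xi$ \emph{critical} if
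\[
\mse(Y,F)-\mse(Y,F,T)\ge c_0/2.
\]
We say that the pair is \emph{realized in $V$} if the following holds. Each site stores at most $100$ bits, all linear functions of $\xi$. The set of configurations that occur is described by constraints between neighboring sites. Every coordinate of $\xi$, $F$ and $T$ is a stored bit, and the coordinates of $\xi$ are stored at distinct sites.

\begin{lem}\label{lem:flag}
There is a constant $C_2$ such that the following holds for $K\ge K_0\coloneqq2^{102}$. Suppose that a critical pair is realized in $V$, that $T$ has $r$ coordinates, and that $q\coloneqq\lceil C_2(r+1)\rceil\le n-m$. Then $\Omega_d(q/n)\ge c\,m/n$.
\end{lem}

\begin{proof}
The difference of the two mean squared errors is the average of $\E\,|\E[\xi_i|Y,F,T]-\E[\xi_i|Y,F]|^2$. Hence there are values $f,t$ with the following property. Let $\nu_0$ be uniform on $\{F=f,T=t\}$ and $\nu_1$ uniform on $\{F=f\}$. Then, for data generated from $\nu_0$,
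\begin{equation}\label{eq:far}
\E\,\frac1m\sum_i\big|\nu_0^Y(\xi_i=1)-\nu_1^Y(\xi_i=1)\big|\ge c_0/2.
\end{equation}
By linearity, $\nu_0\le2^r\nu_1$. So the densities $p_0,p_1$ of $(Y_1,\dots,Y_m)$ under these priors satisfy $p_0\le2^rp_1$.

To define $\mu$, draw a fair bit $\iota$ and then $\xi\sim\nu_\iota$. Each site stores its bits of the realization, a copy of $\iota$, and a displayed bit. The forward map sends a displayed bit $j$ to $a_j$. The site of $\xi_i$ displays $\xi_i$. A fixed set $H$ of $q$ other sites displays $\iota$, and the remaining sites display $0$. The prior $\widetilde\mu$ is the same, except that $H$ displays $1-\iota$. The two priors can thus be coupled to differ exactly on $H$.

Both priors have the form \eqref{eq:prior} with range one and (P1). Indeed, the constraints $F=f$ and ``$\iota=0$ implies $T=t$'' can be imposed at the sites that store the coordinates of $F$ and $T$. One further factor at a single site gives both values of $\iota$ the same mass.

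Generate the data from $\mu$ and condition on $\iota=0$. Let $\Gamma=\prod_{v\in H}w_{a_1}(Y_v)/w_{a_0}(Y_v)$. It is independent of the other data, and $\E\sqrt\Gamma=\theta^q$ with $\theta=\int\sqrt{w_{a_0}w_{a_1}}\,\dd y<1$. Under $\mu^Y$ the odds of $\iota=1$ are $\Gamma p_1/p_0$. Under $\widetilde\mu^Y$ the odds of $\iota=0$ are $\Gamma p_0/p_1\le2^r\Gamma$. A probability is at most the square root of its odds. Therefore
\[
\E\,\mu^Y(\iota=1)+\E\,\widetilde\mu^Y(\iota=0)\le(1+2^{r/2})\theta^q\le c_0/4
\]
if $C_2$ is large. Up to these errors in total variation, the law of $\xi$ is $\nu_0^Y$ under $\mu^Y$ and $\nu_1^Y$ under $\widetilde\mu^Y$. The event $\iota=0$ has probability $\frac12$, so \eqref{eq:far} gives $\E\,\Wl(G_*\mu^Y,G_*\widetilde\mu^Y)\ge d_{\mc U}(a_0,a_1)\,c_0m/(8n)$.
\end{proof}

We need two standard tools. First, for any bit $\eta$ and any random element $O$, the information $-\log_2\bbP(\eta\,|\,O)$ exceeds $x$ with probability at most $2^{1-x}$. So Bernstein's inequality applies, with absolute constants, to sums of independent variables of this kind. Second, let $F$ be a random linear map into $\bbF_2^k$, and let $\pi$ be a subprobability on its domain with mass $|\pi|$. The Cauchy--Schwarz inequality gives
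\begin{equation}\label{eq:hash}
\E\Big(\sum_{f\in\bbF_2^k}\big|\pi(F=f)-2^{-k}|\pi|\big|\Big)^2\le\sum_{z,z'}\pi(z)\pi(z')\big(2^k\,\bbP(Fz=Fz')-1\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $d=2$]
\emph{The code.} Let $\ell$ be large and $b=\lceil C_3\log^2\ell\rceil$. Split $m=\ell^2b$ bits into cells of $b$ bits, indexed by $\{1,\dots,\ell\}^2$. Let $h\in(0,1]$ be the conditional entropy of $\xi_i$ given $Y_i$, in bits. Consider the edges of $\bbZ^2$ that touch a cell. An edge along which a coordinate goes from $j$ to $j+1$ receives $\lfloor(j+1)hb/2\rfloor-\lfloor jhb/2\rfloor$ checks. A check is an independent uniformly random linear form in the bits of the adjacent cells. Let $F$ consist of the checks on edges between two cells, and $T$ of the others. Then $r\le4\ell b$.

For a set $D$ of cells, let $k_-(D)$ be the number of checks on edges with both endpoints in $D$, and $k_+(D)$ the number on edges that touch $D$. Summing along the maximal horizontal and vertical runs of $D$ shows that $\frac12(k_++k_-)$ differs from $hb|D|$ by at most $\frac12|\partial D|$. Also $k_+-k_-\ge(\frac{hb}2-1)|\partial D|$. Thus
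\begin{equation}\label{eq:checks}
k_+(D)\ge hb|D|+\big(\tfrac{hb}4-1\big)|\partial D|,\qquad k_-(D)\le hb|D|-\big(\tfrac{hb}4-1\big)|\partial D|.
\end{equation}

\emph{Typical noise.} Let $i(D)=-\log_2\bbP(\xi_D\,|\,Y)$, which is additive in $D$. Call $(\xi,Y)$ typical if
\begin{equation}\label{eq:typ}
\big|i(D)-hb|D|\big|\le\tfrac{hb}8|\partial D|\qquad\text{for all }D.
\end{equation}
We claim that this has probability $1-o(1)$ as $\ell\to\infty$. Let $\phi_x$ be the unit flow from $x$ to infinity in $\bbZ^2$ given by the up-right path of P\'olya's urn \cite{LP}. After $j$ steps this path is uniform on $j+1$ points. Hence, on every edge, $|\phi_x|\le1$ and the sum of $\phi_x^2$ over all cells $x$ is at most $C\log\ell$. The flux of $\mc J=\sum_x(i(\{x\})-hb)\phi_x$ out of $D$ is $i(D)-hb|D|$. By Bernstein's inequality, $|\mc J|$ exceeds $hb/8$ on a given edge with probability at most $2\exp(-cb/\log\ell)$. For large $C_3$ a union bound over the at most $4\ell^2$ edges proves the claim.

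Since $D$ is determined by $\partial D$, we also have
\[
\eta\coloneqq\sum_{D\ne\emptyset}2^{-(hb/8-1)|\partial D|}\le\big(1+2^{1-hb/8}\big)^{4\ell^2}-1=o(1).
\]

\emph{Decoding with $T$.} Fix a typical $(\xi,Y)$. At most $2^{i(D)}$ words differ from $\xi$ in exactly the cells of $D$ and are at least as probable given $Y$. Each has the same $(F,T)$ as $\xi$ with probability $2^{-k_+(D)}$ over the choice of the checks. By \eqref{eq:checks} and \eqref{eq:typ}, maximum a posteriori decoding fails with probability at most $\eta$. So $\mse(Y,F,T)=o(1)$ on average over the checks.

\emph{No gain without $T$.} Fix $Y$, an index $j$ and a value of $\xi_j$. Let $\pi$ be the restriction of $\bbP(\xi\in\cdot\,|\,Y)$ to the typical words with this value. If $z$ and $z'$ agree in exactly the cells of $D$, the last bracket in \eqref{eq:hash} is $2^{k_-(D)}-1$. For typical $z$, the words that agree with $z$ on $D$ have mass at most $2^{-hb|D|+hb|\partial D|/8}$. By \eqref{eq:checks}, the right-hand side of \eqref{eq:hash} is at most $\eta$. Hence, on average over the checks, the law of $(Y,\xi_j,F)$ is within $o(1)$ in total variation of the law in which $F$ is uniform and independent of $(Y,\xi_j)$. This gives $\mse(Y,F)\ge c_0-o(1)$ on average. Some choice of the checks is therefore critical.

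\emph{Realization.} Take $N=\ell b$ and give each cell a square of side $b$. Store its $j$-th bit at the $j$-th diagonal site, and copy it along the $j$-th row and column of the square. An edge has at most $b$ checks. The $j$-th check of a horizontal edge is accumulated along the $j$-th row of the adjacent squares: each site adds the bit of its column, times the corresponding coefficient. Vertical edges are treated with rows and columns exchanged. Each site stores at most two copied bits and four partial sums.

We have $m/n=1/b$ and $q/n\le C/\ell$. Lemma~\ref{lem:flag} with $\ell=\lceil C/\delta\rceil$ gives $\Omega_2(\delta)\ge c/b\ge c(\log\frac1\delta)^{-2}$.
\end{proof}

For $d\ge3$ we need a critical pair with $m\ge cn$ and $r=o(n)$. It is constructed in Appendix~\ref{app}.

\section{Discussion of Related Literature}\label{sec:lit}

\paragraph{Sensitivity and brittleness.}
The factor $1/Z$ already appears in the derivative of the prior-to-posterior map in \cite{DF}. The instability in \cite{Sprungk,CL} and the brittleness of \cite{OSS} allow general perturbations adapted to the observed data. Our results do not contradict them. In Theorem~\ref{thm:prior} the perturbed model is fixed before the noise is drawn, and in Theorem~\ref{thm:lik} the perturbation is a sum of local terms. The authors of \cite{OSS} suggest that learning and robustness are antagonistic. Corollary~\ref{cor:noise} gives a large class of models in which both hold, with an arbitrary amount and accuracy of data.

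\paragraph{Bounds averaged over the data.}
Wasserstein bounds averaged over the evidence are proved in \cite{HMR} for a fixed inverse problem with Gaussian noise. Closer to our question is Verd\'u's identity \cite{Verdu}. It expresses the relative entropy of two data distributions as an integral, over the signal-to-noise ratio, of the squared difference of the posterior means. For arbitrary priors that are close in $\Wb$, it shows that the posterior means are close at \emph{most} Gaussian noise levels. The exceptional levels depend on the two priors, so this gives no continuity at a given level. Theorem~\ref{thm:lower} shows that there is none in general, and Theorem~\ref{thm:prior} shows that planar Markov models have no exceptional levels.

\paragraph{Random fields.}
The posterior is a spin system in the random field created by the data. The role of dimension two for such systems was predicted by Imry and Ma and established by Aizenman and Wehr \cite{AW}. Dario, Harel and Peled \cite{DHP} bound the effect of boundary values on a \emph{spatial average} by a negative power of $\log\log L$. They conjecture that the sitewise effect also vanishes. Theorem~\ref{thm:boundary} is a sitewise statement with a negative power of $\log L$. It does not settle their conjecture, because their field is independent of the spins, whereas we use that the data are generated by a compatible law. Rebeschini and van Handel \cite{RvH} raised the question of decay of correlations for conditioned Markov random fields. They treat monotone fields, and show that the decay can fail for functions of the field that the observations do not determine. This is why our results are stated for $G(X)$.

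\paragraph{Origin of the tools.}
The logarithmic energy of random charges in the plane underlies the matching theorem of \cite{AKT}. Ding and Wirth \cite{DW} used related multiscale arguments for the random field Ising model. The quantity $m(\mc T,D)$ in Lemma~\ref{lem:response} is a version of the generalized EXIT function of coding theory, whose monotonicity is known \cite{MMRU}. The lower bounds use Slepian--Wolf coding \cite{SW} and the leftover hash lemma \cite{ILL}. The planar code is spatially coupled in the sense of \cite{KRU}. The code in the Appendix is modelled on polar codes \cite{Arikan} with large kernels \cite{FHMV} and pruning \cite{WD}.

\appendix
\section{A Critical Code in Three Dimensions}\label{app}

We use the notation of Section~\ref{sec:lower}. The following lemma is applied recursively.

\begin{lem}\label{lem:level}
There are absolute constants $m_0$ and $c_1>0$ with the following property. Let $m\ge m_0$, and let $(T_i,O_i)$, $i\le m$, be i.i.d.\ with $T_i\in\bbF_2^r$. Put $O=(O_1,\dots,O_m)$, $s=\lceil\sqrt m\log m\rceil$ and $\eta=r\exp(-c_1\log^2m)$. Then there are linear functions $F'$ and $T'$ of $(T_1,\dots,T_m)$, with at most $rm$ and exactly $r(2s+1)$ coordinates, each a sum of at most $m$ bits, such that:
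\begin{itemize}
\item[(a)] $(T_1,\dots,T_m)$ can be recovered from $(O,F',T')$ with error probability at most $\eta$;
\item[(b)] for each $i$, the law of $(O,T_i,F')$ is within $\eta$ in total variation of the law in which $F'$ is uniform and independent of $(O,T_i)$.
\end{itemize}
\end{lem}

\begin{proof}
Fix a layer $a\le r$. Let $t_i$ be the $a$-th bit of $T_i$, and let $S_i$ consist of $O_i$ and the first $a-1$ bits of $T_i$. The variables $-\log_2\bbP(t_i\,|\,S_i)$ are i.i.d.\ with some mean $h\in[0,1]$. By Bernstein's inequality, a sum of $m$ or $m-1$ of them deviates from its mean by more than $s/2$ with probability at most $\eta'=2\exp(-c\log^2m)$, with $c$ absolute.

Let $k=\max(0,\lfloor mh-s\rfloor)$. Take $k+2s+1\ge mh+s$ independent uniformly random linear forms in $t=(t_1,\dots,t_m)$. Put the first $k$ into $F'$ and the others into $T'$.

Given $S_1,\dots,S_m$, list the words of conditional probability at least $2^{-mh-s/2}$. The list has at most $2^{mh+s/2}$ elements and misses $t$ with probability at most $\eta'$. So $t$ can be recovered from $S_1,\dots,S_m$ and the forms with error probability at most $\eta'+2^{-s/2}$.

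Now let $k>0$ and condition on $(S_1,\dots,S_m,T_i)$. Then $t_i$ is known, and the other $t_j$ are independent with laws $\bbP(t_j\,|\,S_j)$. Let $\pi$ be the restriction of the conditional law to the words of probability at most $2^{-(m-1)h+s/2}$. The omitted mass is at most $\eta'$ on average. The right-hand side of \eqref{eq:hash} is at most $2^k\max\pi\le2^{1-s/2}$. So the first $k$ forms are uniform and independent of $(S_1,\dots,S_m,T_i)$ up to an error $\eta'+2^{1/2-s/4}$ in total variation.

These $m+1$ bounds hold on average over the forms. We can thus fix the forms so that all $m+1$ errors are at most $\exp(-c_1\log^2m)$. Statement (a) follows by decoding the layers in turn. The part of $F'$ from earlier layers is a function of $S_1,\dots,S_m$. So (b) follows by replacing the layers by uniform bits one at a time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $d\ge3$]
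\emph{The code.} For a large integer $A$, let $m_j=8^{Aj}$ and $n_j=m_1\cdots m_j$, with $n_0=1$. A block of level $0$ is a single bit, with $T^{(0)}=\xi_i$ and $O^{(0)}=Y_i$. A block of level $j$ consists of $m_j$ blocks of level $j-1$. Apply Lemma~\ref{lem:level} to them, with the same linear maps in all blocks of this level. Set $T^{(j)}=T'$ and $O^{(j)}=(O,F')$. If $A$ is large, the length $r_j$ of $T^{(j)}$ is at most $n_j^{0.6}$. We have $\log n_j\le CAj^2$ and $\log^2m_j\ge A^2j^2$. So the errors $\eta_j$ in the lemma satisfy $\sum_j\eta_j\le c_0/4$ for large $A$.

Let $\xi_v$ be a bit in the $i$-th sub-block of a block of level $j$. By (a),
\[
\E\Var(\xi_v\,|\,O^{(j)},T^{(j)})\le\E\Var(\xi_v\,|\,O_i,T_i)+\eta_j.
\]
Given $(O_i,T_i)$, the bit $\xi_v$ is independent of $(O,F')$. So (b) remains true with $T_i$ replaced by $\xi_v$, and
\[
\E\Var(\xi_v\,|\,O^{(j)})\ge\E\Var(\xi_v\,|\,O_i)-\eta_j.
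\]
Take one block of level $k$. Let $F$ collect the bits $F'$ of all levels, and let $T=T^{(k)}$. By induction, $\mse(Y,F,T)\le c_0/4$ and $\mse(Y,F)\ge3c_0/4$. So the pair is critical, with $m=n_k$ and $r\le n_k^{0.6}$.

\emph{Placement.} Let $d=3$. In a block of level $j$, the maps $F',T'$ are computed by a circuit of copy, addition and zero nodes. It has degree at most three and at most $Cr_{j-1}m_j^2$ nodes. Its nodes other than the inputs are said to have level $j$. The bits of $\xi$ have level $0$.

For an even integer $p$, assign nested cubes of side $p\,n_j^{1/3}$ to the blocks of level $j$. Then $n=p^3n_k$. Let $A_j$ be the set of odd multiples of $2^j$. We place each node of level $j$ at a point of $A_j^3$ in its cube. We require that, within each cube of level $\min(j+1,k)$, the nodes of level $j$ lie on distinct vertical lines. There are at most $n_j^{0.6+o(1)}$ such nodes as $j\to\infty$, because $m_{j+1}=n_j^{o(1)}$. Each has $p^24^{-j-1}n_j^{2/3}$ vertical lines available. So a greedy placement works if $p$ is a large constant, independent of $k$.

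\emph{Wiring.} In a cube of level $j$, consider the grid of points with all coordinates in $A_{j-1}\cup A_j$. Let $g$ be its number of points per side. The nodes of the circuit lie on distinct vertical lines of this grid. Split the wires of the circuit into five matchings, and consider one of them.

A wire from $(x_1,x_2,x_3)$ to $(x_1',x_2',x_3')$ defines an edge between $x_2$ and $x_1'$ in a bipartite multigraph of degree at most $g$. By K\H{o}nig's edge coloring theorem, we can assign a grid height $z$ to each wire so that wires with the same $x_2$, or with the same $x_1'$, get different heights. Route the wire along straight segments through
\[
(x_1,x_2,z),\qquad(x_1',x_2,z),\qquad(x_1',x_2',z).
\]
Each grid line is then used by at most one wire of the matching. Hence each site of $V$ is visited at most $15$ times by wires of level $j$. A site on such a wire has a coordinate in $A_{j-1}\cup A_j$, which can happen for at most six levels. Each site therefore stores at most $90$ wire bits and one node bit, and the pair is realized in $V$.

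Since $m/n=p^{-3}$ and $r/n\to0$ as $k\to\infty$, Lemma~\ref{lem:flag} gives $\Omega_3(\delta)\ge c$ for every $\delta>0$. For $d>3$, fill $V$ with $N^{d-3}$ independent copies of the example. This changes neither the fraction of perturbed sites nor $\E\,\Wl$.
\end{proof}

\end{document}
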